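\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}

\begin{document}

\title{Maximum principle and bang-bang property below a critical time\\ for exactly controllable linear stochastic differential equations}
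\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimal time control of exactly controllable linear stochastic differential equations with constant coefficients and scalar noise, when the bound on the control and the terminal condition must both hold almost surely. For a deterministic compact convex target we introduce a critical time $T_*$. It is positive when the target is the origin, and infinite when the noise coefficient does not depend on the state. If the minimal time lies in $(0,T_*)$, we prove Pontryagin's maximum principle with an adjoint state that vanishes on almost no path, the bang-bang property, and, for strictly convex constraints, uniqueness of the optimal control. In a scalar example this maximum principle fails at $T_*$ itself. In a planar example with large initial data, the bang-bang property and uniqueness fail as well, which cannot happen for controllable deterministic systems with a Euclidean constraint. The minimal time and minimal $L^\infty$-norm problems remain equivalent without any restriction involving $T_*$, also for bounded random targets revealed strictly before the minimal time.
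\end{abstract}

\noindent{\bf Keywords:} minimal time control, minimal norm control, maximum principle, bang-bang property, stochastic differential equation

\medskip
\noindent{\bf AMS 2020 subject classification:} 93E20, 49K45, 49K30, 93B05

\section{Introduction}\label{s1}

Throughout, $W$ is a standard real Brownian motion on a complete probability space $(\Omega,\cF,\PP)$, $\F=\{\cF_t\}_{t\ge0}$ is its augmented filtration, and $\E_t=\E[\,\cdot\,|\cF_t]$. We write $L^2_{\cF_t}$ for the square integrable $\cF_t$-measurable vectors, and $L^2_\F(0,T)$ for the square integrable progressively measurable processes. For processes, ``a.e.'' refers to $\mathrm dt\otimes\mathrm d\PP$. The Euclidean norm is $|\cdot|$. On the control space $\R^m$ we fix an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The letter $c$ denotes constants that may change from line to line.

Our subject is the stochastic differential equation (SDE)
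\begin{equation}\label{sys}
\mathrm dx(t)=[Ax(t)+Bu(t)]\rd t+[Cx(t)+Du(t)]\rd W(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
with $A,C\in\R^{n\times n}$ and $B,D\in\R^{n\times m}$, and with controls in
\[
\cU_N=\{u:\ u\text{ is progressively measurable and }\|u(t,\omega)\|\le N\text{ a.e.}\}.
\]
The solution is denoted by $x(\cdot\,;x_0,u)$.

For controllable deterministic systems, minimal time controls under such a bound satisfy the maximum principle, use the full amplitude $N$ at almost every time, and are unique if the norm is strictly convex \cite{BGG,LaSalle,PBGM}. The equivalence of minimal time and minimal norm controls was developed under constraints of the same kind, in close connection with this bang-bang property \cite{WZ,WXZ,QW}.

For SDEs, norm optimal controls were studied in \cite{WangZhang,WYYY}. Y.~Wang \cite{Wang} recently proved the equivalence of the two problems for exactly controllable systems under the averaged constraint $\E\int|u|^2\rd t\le N^2$; that paper is our starting point. Bang-bang results for stochastic heat equations \cite{YZhong,LYZ} also measure the control after averaging over $\omega$, and in \cite{Yang} the terminal condition is imposed on a mean. When the diffusion coefficient can be chosen without any bound, an almost sure terminal condition leads to the control of a backward SDE (BSDE), for which see \cite{Peng93}. With constrained controls it leads to a stochastic target problem, whose dynamic programming principle is due to Soner and Touzi \cite{ST}. We know of no maximum principle or bang-bang theorem for the minimal time problem in which both the bound and the target are imposed almost surely. We prove such theorems here and show by examples where they stop.

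As in \cite{Wang}, the standing assumption is:

\smallskip
\noindent{\bf (A)} For all $T>0$, $x_0\in\R^n$ and $\zeta\in L^2_{\cF_T}$, some $u\in L^2_\F(0,T)$ gives $x(T;x_0,u)=\zeta$.

\smallskip
\noindent Rank conditions for this exact controllability are given in \cite{Peng94,LW}.

The target is $\xi+Q$, where $Q\subset\R^n$ is nonempty, compact and convex, and $\xi$ is bounded and $\cF_{T_0}$-measurable for some $T_0\ge0$. By a \emph{deterministic target} we mean $\xi=0$ and $T_0=0$. For $N,T>0$, Problems $(TP)^N_{x_0}$ and $(NP)^T_{x_0}$ are
\begin{align*}
T(N,x_0)&=\inf\{t\ge0:\ x(t;x_0,u)\in\xi+Q\text{ a.s. for some }u\in\cU_N\},\\
N(T,x_0)&=\inf\{M\ge0:\ x(T;x_0,u)\in\xi+Q\text{ a.s. for some }u\in\cU_M\},
\end{align*}
with $\inf\emptyset=\infty$.

\begin{definition}
Controls attaining these infima are \emph{minimal time} and \emph{minimal norm} controls. Two such controls are identified if they agree a.e.\ up to the terminal time. Problems $(TP)^N_{x_0}$ and $(NP)^T_{x_0}$ are \emph{equivalent} if both have optimal controls and these are the same on $(0,T)$. A control $u\in\cU_N$ is \emph{bang-bang} on $(0,T)$ if $\|u\|=N$ a.e.\ on $(0,T)\times\Omega$.
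\end{definition}

\begin{definition}\label{d:crit}
For a deterministic target $Q$ and $N>0$, let
\begin{align*}
\cR_N(s)&=\{x_0\in\R^n:\ x(s;x_0,u)\in Q\text{ a.s. for some }u\in\cU_N\},\\
G_N&=\{q\in\R^n:\ Cq+Dv=0\text{ for some }v\in\R^m\text{ with }\|v\|<N\}.
\end{align*}
The \emph{critical time} is $T_*=\inf\{s\ge0:\ \cR_N(s)\not\subset G_N\}$.
\end{definition}

Thus $G_N$ consists of the states at which the noise could be switched off with less than the full amplitude. If $C=0$, then $T_*=\infty$. Under (A), $T_*>0$ whenever $Q\subset G_N$, in particular for $Q=\{0\}$; see Remark \ref{r:crit}.

The adjoint equation and its switching function are
\begin{equation}\label{adj}
\mathrm dy=-[A^\top y+C^\top Y]\rd t+Y\rd W,\qquad \psi=B^\top y+D^\top Y .
\end{equation}
A solution on $[0,T]$ always has $Y\in L^2_\F(0,T)$. It is determined by $y(T)\in L^2_{\cF_T}$, and also by the pair $(y(0),Y)$. By It\^o's formula, for every solution of \eqref{sys},
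\begin{equation}\label{dual}
\lan x(t),y(t)\ran-\int_0^t\lan u,\psi\ran\rd s\quad\text{is a martingale on }[0,T].
\end{equation}

Our main result is Theorem \ref{t:main}. Assume (A), let the target be deterministic, and let $0<T(N,x_0)<T_*$. Then \eqref{adj} has a solution with $|Y|\le\kappa|y|$ for a constant $\kappa$, and with $\psi\ne0$ a.e., such that every minimal time control satisfies $\lan u,\psi\ran=-N\|\psi\|_*$. For the Euclidean norm, the minimal time control is therefore unique and equals $-N\psi/|\psi|$. Three difficulties separate this from the deterministic case.

\smallskip
{\bf (a)} Existence of an adjoint state. The terminal condition amounts to one constraint for each path, and $\cU_N$ has empty interior in $L^2_\F(0,T)$. The dual functional controls $Y$ at best in $L^1$, which is too weak to define $\int Y\rd W$. We regularize the dual problem and derive the pointwise bound $|Y|\le\kappa|y|$ from the convexity of its value function (Lemma \ref{l:key}). This is the main step.

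{\bf (b)} Vanishing of the adjoint state. A nonzero solution of \eqref{adj} can reach $0$ and stay there with positive probability. On such paths the maximum principle says nothing. The same pointwise bound excludes this.

{\bf (c)} Zeros of the switching function. Analyticity in time is not available. We use instead the method of two correlated copies of the noise, introduced by Tsirelson \cite{Tsirelson} and applied to sticky Brownian motion by Warren \cite{Warren}.

\smallskip
Assumption (A) is used only through the following known facts. The first is due to Peng \cite{Peng94}, and the second is the easy half of the criterion in \cite{BQT,Goreac}. Both are also contained in \cite[Theorem 3]{LW}.

\begin{lemma}\label{l:A}
Assume {\rm(A)}.
\begin{enumerate}
\item[\rm(i)] $D$ has rank $n$.
\item[\rm(ii)] Let $V\subset\R^n$ be a subspace such that for each $p\in V$ there is $q\in V$ with
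\begin{equation}\label{inv}
A^\top p+C^\top q\in V,\qquad B^\top p+D^\top q=0 .
\end{equation}
Then $V=\{0\}$.
\end{enumerate}
\end{lemma}

To see (ii), choose $q=\Gamma p$ linear in $p\in V$. Solving \eqref{adj} in $V$ with $Y=\Gamma y$ and $y(0)=p$ gives $\psi=0$. Now steer $x_0=p$ to $0$; then \eqref{dual} gives $|p|^2=0$.

Section \ref{s2} proves the equivalence of the two problems. Section \ref{s3} proves the maximum principle and the bang-bang property. Section \ref{s4} treats the zero target and shows that $T_*$ cannot in general be enlarged. Section \ref{s5} gives minimal time controls that are not bang-bang.

\section{Equivalence of the two problems with a bounded random target}\label{s2}

Assumption (A) provides only square integrable controls, so we begin by constructing bounded ones. Put $D^+=D^\top(DD^\top)^{-1}$.

\begin{lemma}\label{l:bdd}
Assume {\rm(A)}. For all $T>0$ and $x_0\in\R^n$, there is a bounded control $u$ with $x(T;x_0,u)=0$.
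\end{lemma}

\begin{proof}
We use the reduction of \cite{Peng94,WYYY}. Let $K=BD^+$, $A_0=A-KC$ and $L=B-KD$. If
\begin{equation}\label{red}
\mathrm dx=[A_0x+Kz+Lv]\rd t+z\rd W,
\end{equation}
then $x$ solves \eqref{sys} with $u=D^+(z-Cx)+(I-D^+D)v$.

Let $\lambda$ be a deterministic real step function on $[0,T]$. The process
\[
\mathcal E(t)=\exp\Big(i\int_0^t\lambda\rd W+\frac12\int_0^t\lambda^2\rd s\Big)
\]
is bounded and satisfies $\mathrm d\mathcal E=i\lambda\mathcal E\rd W$. For a bounded measurable $f:[0,T]\to\mathbb C^m$, solve
\[
\dot g=(A_0+i\lambda K)g+Lf,\qquad g(T)=0 .
\]
Then $(x,z,v)=\operatorname{Re}(g\mathcal E,\,i\lambda g\mathcal E,\,f\mathcal E)$ is a bounded solution of \eqref{red} with $x(T)=0$. Its initial value is $-\operatorname{Re}\int_0^T\Phi Lf\rd t$, where $\dot\Phi=-\Phi(A_0+i\lambda K)$ and $\Phi(0)=I$.

The initial states that have a bounded null control form a subspace. Let $p\in\R^n$ be orthogonal to it. Since $f$ is arbitrary, $p^\top\Phi(t)L=0$ for all $t$ and $\lambda$. Hence
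\[
p^\top e^{-t_1(A_0+i\lambda_1K)}\cdots e^{-t_k(A_0+i\lambda_kK)}L=0
\]
for all real $\lambda_j$ and all $t_j\ge0$ with $\sum t_j\le T$. Differentiate once in each $t_j$ at $0$, and compare coefficients in the $\lambda_j$. This shows that $p$ belongs to
\[
V=\{p\in\R^n:\ p^\top ML=0\text{ for every finite product $M$ of $A_0$ and $K$, including }M=I\}.
\]
This space is invariant under $A_0^\top$ and $K^\top$. For $q=-K^\top p$, the two expressions in \eqref{inv} are $A_0^\top p$ and $L^\top p$. So $V=\{0\}$ by Lemma \ref{l:A}.
\end{proof}

Every solution of \eqref{sys} satisfies
\begin{equation}\label{back}
x(t)=\E_t\Big[e^{-(T-t)A}x(T)-\int_t^Te^{-(s-t)A}Bu(s)\rd s\Big],\qquad 0\le t\le T .
\end{equation}
In particular, if $u\in\cU_N$ and $x(T)\in\xi+Q$, then $x$ is bounded on $[0,T]\times\Omega$.

\begin{lemma}\label{l:cpt}
Let $(x_k,t_k,N_k)\to(x_0,t,N)$, and suppose that $u_k\in\cU_{N_k}$ and $x(t_k;x_k,u_k)\in\xi+Q$ a.s. Then a subsequence of $(u_k)$ converges weakly, in $L^2_\F(0,s)$ for every $s$, to some $u\in\cU_N$ with $x(t;x_0,u)\in\xi+Q$ a.s.
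\end{lemma}

\begin{proof}
A weakly convergent subsequence exists by boundedness and a diagonal argument. Standard SDE estimates give $x(t_k;x_k,u_k)-x(t;x_0,u_k)\to0$ in $L^2$. Also $x(t;x_0,u_k)\to x(t;x_0,u)$ weakly, since the state is a continuous affine function of the control. Both constraints pass to the limit, because closed convex sets are weakly closed.
\end{proof}

As observed in \cite{Wang}, translating a control to earlier times destroys adaptedness. It can be restored by averaging over the piece of noise that is removed.

\begin{lemma}\label{l:cut}
Let $u\in\cU_N$ steer $x_0$ into $\xi+Q$ at time $T$, with state $x$, and let $0<\delta\le T-T_0$. Then \eqref{sys} has an $\F$-adapted solution $(\bar x,\bar u)$ on $[T_0,T-\delta]$ with
\[
\|\bar u\|\le N,\qquad \bar x(T_0)=\E_{T_0}x(T_0+\delta),\qquad \bar x(T-\delta)\in\xi+Q .
\]
\end{lemma}

\begin{proof}
On a product space take a Brownian motion $W'$ independent of $W$, and let $\E'$ denote integration in $W'$ only. Insert a piece of $W'$ into $W$:
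\[
\widehat W(t)=\begin{cases}W(t),&t\le T_0,\\ W(T_0)+W'(t-T_0),&T_0\le t\le T_0+\delta,\\ W(t-\delta)+W'(\delta),&t\ge T_0+\delta.\end{cases}
\]
This is a Brownian motion. Write $(x,u)$ as a nonanticipative functional of $W$, and let $(\hat x,\hat u)$ be the same functional of $\widehat W$. This pair solves \eqref{sys} driven by $\widehat W$. Moreover $\hat x(T)\in\xi+Q$, since $\widehat W=W$ on $[0,T_0]$.

For $t\in[T_0,T-\delta]$ put $\bar x(t)=\E'\hat x(t+\delta)$ and $\bar u(t)=\E'\hat u(t+\delta)$. These processes are $\F$-adapted. On this interval $\mathrm d\widehat W(t+\delta)=\mathrm dW(t)$, so they solve \eqref{sys} by linearity and the stochastic Fubini theorem. The formula for $\bar x(T_0)$ holds by construction, and the two constraints hold by convexity.
\end{proof}

\begin{theorem}\label{t:equiv}
Assume {\rm(A)}, and let $T=T(N,x_0)\in(T_0,\infty)$. Then $N(T,x_0)=N$, and Problems $(TP)^N_{x_0}$ and $(NP)^T_{x_0}$ are equivalent.
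\end{theorem}

\begin{proof}
By Lemma \ref{l:cpt}, a minimal time control exists. Hence $N'=N(T,x_0)\le N$, and the same lemma gives a minimal norm control $u$, with state $x$.

Let $\tau=(T-T_0)/2$ and $0<\delta<\tau$. Take $(\bar x,\bar u)$ from Lemma \ref{l:cut}, with bound $N'$. Since $x$ and $u$ are bounded, the $\cF_{T_0}$-measurable vector $r=x(T_0)-\bar x(T_0)$ satisfies $|r|\le c\delta$.

Apply Lemma \ref{l:bdd} to the Brownian motion $W(T_0+\cdot)-W(T_0)$. It gives bounded controls $u^1,\dots,u^n$ that steer the coordinate vectors at time $T_0$ to $0$ at time $T_0+\tau$. Extend them by zero. Use $u$ before $T_0$ and $\bar u+\sum_jr_ju^j$ afterwards. This control reaches $\xi+Q$ at time $T-\delta$, and its norm is at most $N'+c\delta$, with $c$ independent of $\delta$. If $N'<N$, a small $\delta$ contradicts the minimality of $T$.

So $N'=N$. The optimal controls of both problems are then the elements of $\cU_N$ that reach the target at time $T$.
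\end{proof}

\section{Maximum principle and bang-bang property with a deterministic target}\label{s3}

In this section (A) holds, the target is deterministic, and $N>0$ is fixed. We write $\cR(s)$ and $G$ for $\cR_N(s)$ and $G_N$. The sets $\cR(s)$ are convex. By \eqref{back} and Lemma \ref{l:cpt}, they are compact, and so is $\bigcup_{s\le T}\cR(s)$ for each $T$.

\begin{remark}\label{r:crit}
Since $D$ is onto, $q\mapsto\min\{\|v\|:Cq+Dv=0\}$ is a seminorm on $\R^n$, and $G$ is its open ball of radius $N$. By \eqref{back}, $\cR(s)$ lies within distance $cs$ of $Q$ for $s\le1$. So $T_*>0$ if $Q\subset G$. For $Q=\{0\}$, \eqref{back} also gives an explicit test: $T<T_*$ whenever
\[
\int_0^T\|B^\top e^{-tA^\top}C^\top p\|_*\rd t<\|D^\top p\|_*\qquad\text{for all }p\ne0 .
\]
\end{remark}

Fix $T\in(0,T_*)$ with $\cR(T)\ne\emptyset$. By Lemma \ref{l:cut}, $\cR(s)\ne\emptyset$ for all $s\in[0,T]$. Choose $\gamma_0>0$ so small that the closed $\gamma_0$-neighbourhood $\cK$ of $\bigcup_{s\le T}\cR(s)$ lies in $G$. By compactness there is $\theta\in(0,1)$ such that each $q\in\cK$ admits $v_q$ with $Cq+Dv_q=0$ and $\|v_q\|\le\theta N$. Consequently
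\begin{equation}\label{slater}
\lan Cq,p\ran\le\theta N\|D^\top p\|_*\qquad\text{for all }q\in\cK,\ p\in\R^n .
\end{equation}

Let $h(s,p)=\max_{q\in\cR(s)}\lan q,p\ran$ and $h_Q(p)=\max_{q\in Q}\lan q,p\ran$. We regard \eqref{adj} as a forward equation with initial state $y(0)=p$ and control $Y$. For $\e\ge0$ and $s\in[0,T]$, define
\[
J_\e(s,p;Y)=\E\Big[\int_0^s\big(N\|\psi\|_*+\e|Y|^2\big)\rd t+h_Q(y(s))\Big],\qquad
V_\e(s,p)=\inf_{Y\in L^2_\F(0,T)}J_\e(s,p;Y).
\]
Constants below do not depend on $\e$.

\begin{lemma}\label{l:value}
The following statements hold.
\begin{enumerate}
\item[\rm(i)] $V_0=h$ on $[0,T]\times\R^n$.
\item[\rm(ii)] $V_\e(s,\cdot)$ is convex and $c$-Lipschitz, and for $0\le s\le s+\delta\le T$,
\begin{equation}\label{lip}
V_\e(s+\delta,p)\le V_\e(s,p)+c\delta|p| .
\end{equation}
\item[\rm(iii)] $h$ is continuous, and $V_\e\downarrow h$ uniformly on compact subsets of $[0,T]\times\R^n$ as $\e\downarrow0$.
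\item[\rm(iv)] If $Y$ minimizes $J_\e(T,p;\cdot)$, then for each $t\in[0,T]$, almost surely,
\begin{equation}\label{dpp}
V_\e(T-t,y(t))=\E_t\Big[\int_t^T\big(N\|\psi\|_*+\e|Y|^2\big)\rd s+h_Q(y(T))\Big].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf (1) Proof of (i).} By \eqref{dual}, $\lan x_0,p\ran\le J_0(s,p;Y)$ for $x_0\in\cR(s)$. Thus $h\le V_0\le V_\e$. The function $V_0(s,\cdot)$ is finite, convex and positively homogeneous. It is therefore the support function of a compact convex set $\cR'\supset\cR(s)$.

Let $x_0\notin\cR(s)$. Consider the set of all $x(s;x_0,u)-\zeta$, where $u\in\cU_N$ and $\zeta\in L^2_{\cF_s}$ takes values in $Q$. It is convex and weakly compact, and it does not contain $0$. So some $\eta\in L^2_{\cF_s}$ separates it strictly from $0$. Solve \eqref{adj} with $y(s)=\eta$. By \eqref{dual},
\[
0<\inf_{u,\zeta}\E\lan x(s;x_0,u)-\zeta,\eta\ran=\lan x_0,y(0)\ran-J_0(s,y(0);Y).
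\]
Hence $x_0\notin\cR'$.

{\bf (2) Proof of (ii).} The functional $J_\e$ is jointly convex in $(p,Y)$. For fixed $Y$, adding $p'$ to $p$ adds $e^{-tA^\top}p'$ to $y(t)$, which changes the cost by at most $c|p'|$. This gives the first two claims. Next take $Y=0$ on $[0,\delta]$, followed by a nearly optimal control built from $W(\delta+\cdot)-W(\delta)$. We obtain
\[
V_\e(s+\delta,p)\le c\delta|p|+V_\e(s,e^{-\delta A^\top}p),
\]
and \eqref{lip} follows.

{\bf (3) Proof of (iii).} Let $q\in\cR(s)$. On $[0,\delta]$ solve the ordinary differential equation
\[
\dot x=Ax+Bu,\qquad u=v_q-D^+C(x-q),\qquad x(\delta)=q .
\]
Here $Cx+Du=0$, so $x$ solves \eqref{sys}. For small $\delta$, uniformly in $s$ and $q$, we have $|x-q|\le c\delta$ and hence $\|u\|\le N$. Continuing with a control that steers $q$ to $Q$ shows that $x(0)\in\cR(s+\delta)$. Therefore $h(s+\delta,p)\ge h(s,p)-c\delta|p|$. Together with (ii), this proves that $h$ is continuous.

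Each $V_\e$ is an infimum of continuous functions of $(s,p)$. So the functions $V_\e-h$ are upper semicontinuous, and by (i) they decrease pointwise to $0$. Dini's theorem gives (iii).

{\bf (4) Proof of (iv).} This is the usual dynamic programming argument; compare \cite[Chapter 4]{YongZhou}. Once $W|_{[0,t]}$ is fixed, $Y(t+\cdot)$ is a square integrable control adapted to $W(t+\cdot)-W(t)$. This gives ``$\le$'' in \eqref{dpp}.

Conversely, approximate $y(t)$ in $L^1$ by an $\cF_t$-measurable vector with finitely many values. On each of its level sets, continue after $t$ with a control that is nearly optimal for that value. By the Lipschitz estimate of Step (2), the expected cost after $t$ can be brought arbitrarily close to $\E V_\e(T-t,y(t))$. Since $Y$ is a minimizer, the two sides of \eqref{dpp} have the same expectation, and so they are equal.
\end{proof}

The next lemma is the central estimate. We write $\partial V_\e(s,p)$ for the subdifferential in $p$.

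\begin{lemma}\label{l:key}
There is a constant $\kappa$ with the following property. Let $\e\ge0$ and $R\in(0,\infty]$, and suppose that
\begin{equation}\label{sub}
\partial V_\e(s,p')\subset\cK\qquad\text{whenever }s\in[0,T]\text{ and }|p'|\le R .
\end{equation}
Then, for every $p$, any minimizer $Y$ of $J_\e(T,p;\cdot)$ satisfies $|Y|\le\kappa|y|$ a.e.\ on $\{|y|\le R\}$.
\end{lemma}

\begin{proof}
Let $t<t+\delta\le T$, and put
\[
\bar y=\E_ty(t+\delta)=y(t)-\E_t\int_t^{t+\delta}(A^\top y+C^\top Y)\rd s .
\]
Use \eqref{dpp} at $t$ and $t+\delta$, then Jensen's inequality, and then \eqref{lip}:
\begin{align*}
V_\e(T-t,y(t))-N\E_t\int_t^{t+\delta}\|\psi\|_*\rd s
&\ge\E_tV_\e(T-t-\delta,y(t+\delta))\\
&\ge V_\e(T-t-\delta,\bar y)\ \ge\ V_\e(T-t,\bar y)-c\delta|\bar y| .
\end{align*}
Hence, almost surely, every $q\in\partial V_\e(T-t,y(t))$ satisfies
\[
\frac N\delta\,\E_t\int_t^{t+\delta}\|\psi\|_*\rd s\le\Big\lan q,\ \frac1\delta\,\E_t\int_t^{t+\delta}(A^\top y+C^\top Y)\rd s\Big\ran+c|\bar y| .
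\]
Almost every $t$ is a Lebesgue point of both integrands, viewed as $L^2(\Omega)$-valued functions. For such a $t$, the two conditional averages converge in $L^2(\Omega)$ to the values of the integrands at $t$. They converge almost surely along a sequence $\delta\downarrow0$. So, a.e.\ and for every such $q$,
\[
N\|B^\top y+D^\top Y\|_*\le\lan Aq,y\ran+\lan Cq,Y\ran+c|y| .
\]
Where $|y|\le R$, the vector $q$ lies in the compact set $\cK$. There \eqref{slater} gives
\[
(1-\theta)N\|D^\top Y\|_*\le c|y| .
\]
Since $D^\top$ is injective, the lemma follows.
\end{proof}

\begin{proposition}\label{p:exist}
For every $p\ne0$, the functional $J_0(T,p;\cdot)$ has a minimizer. Every minimizer satisfies
\begin{equation}\label{nonzero}
|Y|\le\kappa|y|\ \text{ a.e.},\qquad \PP\big(y(t)\ne0\text{ for all }t\in[0,T]\big)=1 .
\end{equation}
\end{proposition}

\begin{proof}
{\bf (1) The regularized problem.} Let $R>|p|$. By Lemma \ref{l:value}(iii), choose $\e\in(0,1/R)$ such that $0\le V_\e-h\le\gamma_0$ on $[0,T]\times\{|p'|\le R+1\}$. If $q\in\partial V_\e(s,p')$ and $|p'|\le R$, then for every unit vector $e$,
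\[
\lan q,e\ran\le V_\e(s,p'+e)-V_\e(s,p')\le h(s,p'+e)-h(s,p')+\gamma_0\le h(s,e)+\gamma_0 .
\]
Thus $\operatorname{dist}(q,\cR(s))\le\gamma_0$, and \eqref{sub} holds.

The functional $J_\e(T,p;\cdot)$ is convex and continuous, and it is bounded below by $h(T,p)+\e\E\int_0^T|Y|^2\rd t$. So it has a minimizer $Y^\e$. Let $y^\e$ and $\psi^\e$ be the corresponding processes.

{\bf (2) A bounded minimizing sequence.} Put
\[
\tau=T\wedge\inf\{t:|y^\e(t)|\ge R\},\qquad Y^R=Y^\e\mathbf 1_{[0,\tau]},
\]
and let $y^R$ be the state generated by $p$ and $Y^R$. It agrees with $y^\e$ up to $\tau$. By Lemma \ref{l:key}, $|Y^R|\le\kappa|y^R|$ a.e. The Burkholder--Davis--Gundy and Gronwall inequalities give, with $c$ independent of $R$,
\begin{equation}\label{unif}
\E\sup_{t\le T}|y^R(t)|^2+\E\int_0^T|Y^R|^2\rd t\le c|p|^2,\qquad \PP(\tau<T)\le c|p|^2R^{-2}.
\end{equation}

We compare the costs $J_0$ of $Y^R$ and $Y^\e$. They differ only after $\tau$, on the event $\{\tau<T\}$. There $y^R$ solves $\dot y=-A^\top y$ from a point of length $R$, so the remaining cost of $Y^R$ is at most $cR$. To bound the remaining cost of $Y^\e$ from below, fix one trajectory $x$ that starts in $\cR(T)$ and is steered to $Q$ at time $T$ by a control in $\cU_N$. It is bounded by \eqref{back}. Optional stopping in \eqref{dual} gives
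\[
\E\Big[\int_\tau^TN\|\psi^\e\|_*\rd t+h_Q(y^\e(T))\,\Big|\,\cF_\tau\Big]\ge\lan x(\tau),y^\e(\tau)\ran\ge-cR .
\]
It follows that
\[
J_0(T,p;Y^R)\le J_0(T,p;Y^\e)+cR\,\PP(\tau<T)\le V_\e(T,p)+c|p|^2/R .
\]
The right side tends to $V_0(T,p)$ as $R\to\infty$. By \eqref{unif}, the processes $Y^R$ have a weak limit point in $L^2_\F(0,T)$. It is a minimizer, since $J_0(T,p;\cdot)$ is convex and continuous.

{\bf (3) Proof of \eqref{nonzero}.} Subgradients of the support function $h(s,\cdot)$ lie in $\cR(s)$. So Lemma \ref{l:key} applies with $\e=0$ and $R=\infty$, and gives $|Y|\le\kappa|y|$. Thus $Y=\Gamma y$ for the bounded matrix process $\Gamma=\mathbf 1_{\{y\ne0\}}Yy^\top/|y|^2$. Hence $y$ solves a homogeneous linear SDE with bounded coefficients. Its fundamental matrix is almost surely invertible at all times, and $y(0)\ne0$.
\end{proof}

It remains to pass from $y\ne0$ to $\psi\ne0$. In the next lemma the statement about $b$ is standard. The statement about $a$ needs the Brownian filtration, as it fails for sticky Brownian motion. The proof adapts the coupling argument of \cite{Tsirelson,Warren}. We claim no novelty for this lemma and give the details for completeness.

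\begin{lemma}\label{l:zero}
Let $f(t)=f(0)+\int_0^ta\rd s+\int_0^tb\rd W$ be real valued, with $f(0)\in\R$ and $a,b\in L^2_\F(0,T)$. Then $a=b=0$ a.e.\ on $\{f=0\}$.
\end{lemma}

\begin{proof}
The occupation times formula gives $b=0$ a.e.\ on $\{f=0\}$.

Let $W'$ be an independent Brownian motion, let $\rho\in(0,1)$, and put $\widetilde W=\rho W+\sqrt{1-\rho^2}\,W'$. For a functional $F$ of $W$, let $\widetilde F$ be the same functional of $\widetilde W$. If $F\in L^2$, then $\widetilde F\to F$ in $L^2$ as $\rho\to1$. Indeed, this is clear for bounded continuous functions of finitely many values of $W$; these are dense, and $F\mapsto\widetilde F$ is an isometry. By dominated convergence the same holds for square integrable processes. In particular,
\[
\beta(\rho):=\E|f(T)-\tilde f(T)|+\E\int_0^T|a-\tilde a|\rd t\longrightarrow0\qquad(\rho\to1).
\]

Fix $\rho$, and put $Z=(f,\tilde f)$ and $\mu=\min(b^2,\tilde b^2)$. The quadratic covariation matrix of $Z$ has density
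\[
\begin{pmatrix}b^2&\rho b\tilde b\\ \rho b\tilde b&\tilde b^2\end{pmatrix}\ge(1-\rho)\mu I .
\]
For $\gamma>0$, the function $(|z|^2+\gamma^2)^{1/2}$ on $\R^2$ is convex and $1$-Lipschitz, and its Laplacian is at least $(|z|^2+\gamma^2)^{-1/2}$. Apply It\^o's formula to it, take expectations, and let $\gamma\to0$. We get
\begin{equation}\label{z1}
\E\int_0^T\mathbf 1_{\{Z\ne0\}}\frac{\mu}{|Z|}\rd t<\infty .
\end{equation}

The process $g=f-\tilde f$ starts at $0$, and its quadratic variation has density at least $(|b|-|\tilde b|)^2$. The second derivative of $(r^2+\gamma^2)^{1/2}$ is at least $3^{-3/2}/\gamma$ for $|r|\le\sqrt2\gamma$. So It\^o's formula for $(g^2+\gamma^2)^{1/2}-\gamma$ gives
\begin{equation}\label{z2}
\frac1\gamma\,\E\int_0^T\mathbf 1_{\{|Z|\le\gamma\}}(|b|-|\tilde b|)^2\rd t\le c\beta(\rho),
\end{equation}
with an absolute constant $c$. Now $b^2+\tilde b^2\le3\mu+2(|b|-|\tilde b|)^2$, and $\mu=0$ a.e.\ on $\{Z=0\}$. By \eqref{z1} and \eqref{z2},
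\begin{equation}\label{z3}
\limsup_{\gamma\to0}\frac1\gamma\,\E\int_0^T\mathbf 1_{\{|Z|\le\gamma\}}(b^2+\tilde b^2)\rd t\le c\beta(\rho).
\end{equation}

Fix a smooth function $\chi$ supported in the unit disc, with $\nabla\chi(0)=(1,0)$. Apply It\^o's formula to $\gamma\chi(Z/\gamma)$ on $[0,t]$ and let $\gamma\to0$. The boundary terms tend to $0$. The gradient $\nabla\chi(Z/\gamma)$ converges boundedly to $(1,0)\mathbf 1_{\{Z=0\}}$. Hence the stochastic integrals tend to $\int_0^t\mathbf 1_{\{Z=0\}}b\rd W=0$, and the first order drift term tends to $\int_0^t\mathbf 1_{\{Z=0\}}a\rd s$. The second order term is controlled by \eqref{z3}. Therefore
\[
\E\Big|\int_0^t\mathbf 1_{\{f=0\}}\mathbf 1_{\{\tilde f=0\}}\,a\rd s\Big|\le c\beta(\rho).
\]
As $\rho\to1$, the process $\mathbf 1_{\{\tilde f=0\}}$ tends to $\mathbf 1_{\{f=0\}}$ in $L^2$. So $\int_0^t\mathbf 1_{\{f=0\}}a\rd s=0$ for all $t$, which proves the lemma.
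\end{proof}

\begin{proposition}\label{p:uc}
Every solution of \eqref{adj} satisfies $y=0$ a.e.\ on $\{\psi=0\}$.
\end{proposition}

\begin{proof}
Let $V$ be the smallest subspace of $\R^n$ such that $y\in V$ a.e.\ on $\{\psi=0\}$. Apply Lemma \ref{l:zero} to $\lan e,y\ran$ for each $e$ in a basis of $V^\perp$. It shows that $Y\in V$ and $A^\top y+C^\top Y\in V$ a.e.\ on $\{\psi=0\}$. So on that set $y$ lies a.e.\ in the subspace
\[
V'=\{p\in V:\ \eqref{inv}\text{ holds for some }q\in V\}.
\]
By minimality $V'=V$, and Lemma \ref{l:A}(ii) gives $V=\{0\}$.
\end{proof}

We can now prove the main result. It is written with a minimum; replacing $(y,Y)$ by $(-y,-Y)$ gives the usual maximum form.

\begin{theorem}\label{t:main}
Assume {\rm(A)}. Let the target $Q$ be deterministic, compact and convex, and let $0<T<T_*$. Suppose that $T=T(N,x_0)$ or, more generally, that $x_0\in\partial\cR(T)$. Then \eqref{adj} has a solution on $[0,T]$ that satisfies \eqref{nonzero} and $\psi\ne0$ a.e., and for which the following hold for every $u\in\cU_N$ whose state $x=x(\cdot\,;x_0,u)$ has $x(T)\in Q$ a.s.
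\begin{enumerate}
\item[\rm(i)] {\rm(Maximum principle.)} We have
\begin{equation}\label{pmp}
\lan u,\psi\ran=\min_{\|v\|\le N}\lan v,\psi\ran\ \text{ a.e.},\qquad \lan x(T),y(T)\ran=\max_{q\in Q}\lan q,y(T)\ran\ \text{ a.s.}
\end{equation}
\item[\rm(ii)] {\rm(Bang-bang property.)} $\|u\|=N$ a.e.\ on $(0,T)\times\Omega$.
\item[\rm(iii)] {\rm(Uniqueness.)} If the norm $\|\cdot\|$ is strictly convex, there is exactly one such control. For the Euclidean norm it is $u=-N\psi/|\psi|$.
\item[\rm(iv)] Almost surely, for all $t\in[0,T]$, the state $x(t)$ lies on $\partial\cR(T-t)$, and $y(t)$ is an outer normal there.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf (1)} Suppose that $T=T(N,x_0)$. By Lemma \ref{l:cpt}, $x_0\in\cR(T)$. If $\cR(T)$ contained a ball of radius $r>0$ about $x_0$, then \eqref{lip} would give
\[
\lan x_0,p\ran+r|p|\le h(T,p)\le h(T-\delta,p)+c\delta|p|\qquad\text{for all }p .
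\]
Then $x_0\in\cR(T-\delta)$ for small $\delta$, which is impossible. So $x_0\in\partial\cR(T)$.

{\bf (2)} Choose $p\ne0$ with $\lan x_0,p\ran=h(T,p)$, and let $Y$ be a minimizer from Proposition \ref{p:exist}. Then \eqref{nonzero} holds, and $\psi\ne0$ a.e.\ by Proposition \ref{p:uc}. Lemma \ref{l:value}(i) and \eqref{dual} give
\begin{align*}
0&=J_0(T,p;Y)-\lan x_0,p\ran\\
&=\E\int_0^T\big(N\|\psi\|_*+\lan u,\psi\ran\big)\rd t+\E\big[h_Q(y(T))-\lan x(T),y(T)\ran\big].
\end{align*}
Both integrands are nonnegative, so both vanish. This is (i). A nonzero linear functional attains its minimum over a ball only on the sphere, and at a single point if the norm is strictly convex. This proves (ii) and (iii).

{\bf (3)} Fix $t$ and $p'\in\R^n$. Apply \eqref{dual} on $[t,T]$ to adjoint states that start from $p'$ at time $t$, with controls built from the later increments of $W$. Taking the infimum over these controls gives $\lan x(t),p'\ran\le h(T-t,p')$ a.s. On the other hand, \eqref{dual}, \eqref{pmp} and \eqref{dpp} give $\lan x(t),y(t)\ran=h(T-t,y(t))$ a.s. By continuity, both relations hold for all $t$ and $p'$ outside one null set. Since $y(t)\ne0$, this is (iv).
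\end{proof}

\section{Minimal time and norm controls with zero target}\label{s4}

Let the target be the origin. Then $\cR_N(s)=N\cR_1(s)$ and $G_N=NG_1$, so $T_*\in(0,\infty]$ does not depend on $N$. By Lemma \ref{l:bdd}, the compact convex set $\cR_1(T)$ is a neighbourhood of $0$ for $T>0$. Its gauge function is $N(T,\cdot)$.

\begin{theorem}\label{t:zero}
Assume {\rm(A)}, let the target be the origin, and let $x_0\ne0$ and $0<T<T_*$.
\begin{enumerate}
\item[\rm(i)] $N(\cdot,x_0)$ is strictly decreasing on $(0,T_*)$. Moreover, $N=N(T,x_0)$ if and only if $T=T(N,x_0)$.
\item[\rm(ii)] Let $N=N(T,x_0)$. Every minimal norm control is bang-bang, and its state satisfies, almost surely,
\[
T(N,x(t))=T-t\qquad\text{for all }t\in[0,T].
\]
In particular, almost every path reaches the origin for the first time exactly at $T$.
\item[\rm(iii)] If the norm is strictly convex, then for each $N$ there is a Borel map $\alpha:\R^n\to\R^m$ such that, whenever $T(N,x_0)<T_*$, the minimal time control satisfies $u(t)=\alpha(x(t))$ a.e.\ on $(0,T(N,x_0))\times\Omega$.
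\end{enumerate}
\end{theorem}

\begin{proof}
{\bf (1)} Let $0\le s<s'<T_*$. A control that reaches $0$ at time $s$ can be extended by zero, and the extension is not bang-bang on $(0,s')$. Theorem \ref{t:main} therefore gives
\begin{equation}\label{strict}
\cR_N(s)\subset\operatorname{int}\cR_N(s').
\end{equation}
This proves strict monotonicity. Together with Step (1) in the proof of Theorem \ref{t:main}, it shows that $T(N,q)=s'$ if and only if $q\in\partial\cR_N(s')$, that is, if and only if $N(s',q)=N$. This proves (i). Assertion (ii) now follows from Theorem \ref{t:main}(ii) and (iv).

{\bf (2)} Let $\mathcal O=\{q:T(N,q)<T_*\}$, which is open by \eqref{strict}. On $\mathcal O$, the function $T(N,\cdot)$ is lower semicontinuous by Lemma \ref{l:cpt} and upper semicontinuous by \eqref{strict}. For $q\in\mathcal O$, let $u^q$ be the minimal time control, extended by zero. By Lemma \ref{l:cpt} and uniqueness, $q\mapsto u^q$ is weakly continuous. Hence the functions
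\[
\alpha_k(q)=k\,\E\int_0^{1/k}u^q(s)\rd s
\]
are continuous on $\mathcal O$. Let $\alpha=\limsup_k\alpha_k$ componentwise on $\mathcal O$, and $\alpha=0$ elsewhere.

Let $u=u^{x_0}$ and fix $t<T(N,x_0)$. By (ii), for almost every fixed $W|_{[0,t]}$, the control $u(t+\cdot)$ is the minimal time control from $x(t)$ for the shifted Brownian motion. Thus $\alpha_k(x(t))=k\,\E_t\int_t^{t+1/k}u\rd s$. The right side tends to $u(t)$ a.e., by Lebesgue's differentiation theorem and conditional dominated convergence.
\end{proof}

The next example shows that the restriction $T<T_*$ cannot be relaxed in general.

\begin{example}\label{e:sine}
Let $n=1$, give $u=(v,z)\in\R^2$ the Euclidean norm, and consider
\[
\mathrm dx=v\rd t+(x+z)\rd W .
\]
Both drift and diffusion can be prescribed freely, so (A) follows from the martingale representation theorem. Here $G_1=(-1,1)$, $\mathrm dy=-Y\rd t+Y\rd W$ and $\psi=(y,Y)$.

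For $T\le\pi/2$, the control $u(t)=-(\cos(T-t),\sin(T-t))$ produces the path $x(t)=\sin(T-t)$. So $\sin T\in\cR_1(T)$. For upper bounds we use \eqref{dual}: if $y(0)=1$ and $x_0\in\cR_1(T)$, then $x_0\le\E\int_0^T|\psi|\rd t$. When $T<\pi/2$, take $Y=y\tan(T-t)$. Then $y>0$, $\E y(t)=\cos T/\cos(T-t)$, and
\[
\E\int_0^T|\psi|\rd t=\int_0^T\frac{\cos T}{\cos^2(T-t)}\rd t=\sin T .
\]
For arbitrary $T$, the choice $Y=ky$ gives the bound $\sqrt{1+k^2}/k$, which tends to $1$ as $k\to\infty$. Hence
\[
N(T,x_0)=\frac{|x_0|}{\sin\big(\min\{T,\pi/2\}\big)},\qquad T_*=\frac\pi2 .
\]

So $N(\cdot,x_0)$ is constant after $T_*$, and for every $T>T_*$ some minimal norm control vanishes on $(T_*,T)$. The maximum principle of Theorem \ref{t:main} fails already at $T_*$. Indeed, $T(1,1)=T_*$, and $u=-(\sin t,\cos t)$ is a minimal time control. Condition \eqref{pmp} forces $Y=y\cot t$, which is not square integrable if $y(0)\ne0$.
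\end{example}

\section{Minimal time controls without the bang-bang property}\label{s5}

In this section the norm is Euclidean, $N=1$ and $Q=\{0\}$. For $x\in\R^2$ and $u=(v,z)\in\R^2\times\R^2$, consider
\begin{equation}\label{rot}
\mathrm dx=\big[-\tfrac12x-Px+v\big]\rd t+[Sx+z]\rd W,\qquad
P=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad S=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\end{equation}
This system satisfies (A), for the same reason as Example \ref{e:sine}. The noise rotates the state and the drift damps its second coordinate. Most paths therefore decay quickly. The lower bound on the minimal time comes from the rare paths that hardly rotate.

\begin{theorem}\label{t:fail}
Consider \eqref{rot} with the zero target and $x_0=(R,0)$. For all large $R$, the minimal time $T=T(1,x_0)$ satisfies $\sqrt{R/11}\le T\le R$. There is a minimal time control such that, with probability at least $1-c(\ln R)^{-2}$, both the control and the state vanish on $(16\ln R,T)$. The minimal time control is not unique.
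\end{theorem}

\begin{proof}
Put $w=(\cos W,\sin W)$. It\^o's formula gives
\begin{align}
\mathrm d|x|^2&=\big[-2x_2^2+2\lan x,v\ran+2\lan Sx,z\ran+|z|^2\big]\rd t+2\lan x,z\ran\rd W,\label{r1}\\
\mathrm d\lan x,w\ran&=\big[-x_2\sin W+\lan v,w\ran+\lan z,Sw\ran\big]\rd t+\lan z,w\ran\rd W.\label{r2}
\end{align}

{\bf (1) Upper bound.} Use the feedback $v=-x/|x|$, $z=0$ until $x$ reaches $0$, and $u=0$ afterwards. By \eqref{r1}, before that time
\begin{equation}\label{radial}
\mathrm d|x|=-\big(1+x_2^2/|x|\big)\rd t .
\end{equation}
So this feedback steers any state $q$ to $0$ within time $|q|$. In particular $T\le R$, and a minimal time control exists by Lemma \ref{l:cpt}.

{\bf (2) Lower bound.} Suppose that $u\in\cU_1$ steers $x_0$ to $0$ at a time $s\ge1$. The state is bounded, by \eqref{back}. Let $\widetilde\PP$ be the measure on $\cF_s$, equivalent to $\PP$, under which $W$ is the Ornstein--Uhlenbeck process $\mathrm dW=-2s^2W\rd t+\mathrm d\widetilde W$. Then $\widetilde\E W(t)^2\le1/(4s^2)$.

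Let $M(t)=(1+\widetilde\E|x(t)|^2)^{1/2}$. From \eqref{r1} we get $2MM'\le4M+1+2sM$. Hence $M'\le4s$, and $M\le R+5s^2$ on $[0,s]$. Taking expectations in \eqref{r2} now gives
\[
R\le\widetilde\E\int_0^s\big(|x||W|+2+2s^2|W|\big)\rd t\le\tfrac12(R+5s^2)+2s+s^2 .
\]
Thus $R\le11s^2$. Taking $s=\max\{T,1\}$, we obtain $T\ge\sqrt{R/11}$ for $R>11$.

{\bf (3) Decay of typical paths.} Let $H(x)=2x_1^2+x_2^2$. For $u=0$, the drift of $H(x)$ is $-|x|^2$. For any $u\in\cU_1$ it is therefore at most $-|x|^2+c|x|+2\le-\frac14H(x)+c$. So $\E H(x(t))\le2R^2e^{-t/4}+c$. With $t_R=8\ln R$, the event $F=\{|x(t_R)|\le t_R\}$ has probability at least $1-ct_R^{-2}$.

{\bf (4) Conclusion.} By Step (2), $2t_R+2<T$ for large $R$. Take any minimal time control, and on its event $F$ switch at time $t_R$ to the feedback of Step (1). The result is again a minimal time control, and both it and its state vanish on $(2t_R,T)\times F$.

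For a second minimal time control, modify this one on $F$ as follows. Use $v=(1,0)$, $z=0$ during $(2t_R,2t_R+1)$, which keeps $|x|\le1$ by \eqref{r1}. Then return to $0$ by Step (1).
\end{proof}

The last two examples concern the remaining hypotheses of Theorem \ref{t:main}.

\begin{example}
If (A) is replaced by null controllability with bounded controls, the bang-bang property can fail at arbitrarily small minimal times. Remove the control $z$ from \eqref{rot}. By \eqref{radial} and scaling, every state can still be steered to $0$, in any positive time, by a bounded control.

Let $x_0=(R,0)$ with any $R>0$, and suppose that $v\in\cU_1$ reaches $0$ at time $s$. Equations \eqref{r1} and \eqref{r2} give $|x|\le R+s$ and
\[
R\le s+s(R+s)\sup_{t\le s}|W(t)|\qquad\text{a.s.}
\]
The supremum is arbitrarily small with positive probability, so $s\ge R$. Thus $T(1,x_0)=R$, and the feedback of Step (1) is a minimal time control. Its state has $x_2\not\equiv0$ near $t=0$, because the diffusion coefficient of $x_2$ is $x_1$. By \eqref{radial} it arrives strictly before time $R$, so the control is not bang-bang.
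\end{example}

\begin{example}
For the random targets allowed in Theorem \ref{t:equiv}, the bang-bang property can fail even when $C=0$. Let $\mathrm dx=v\rd t+z\rd W$ in $\R$, with $x_0=-1$, $T_0=1$ and $\xi=\mathbf 1_F$, where
\[
F=\bigcup_{k\ge1}\{W(1)-W(1-k^{-4})\ge1/k\}.
\]
Then $\PP(F)\le\sum_{k\ge1}\PP(W(1)\ge k)<1$. Let $\PP_k$ be the equivalent measure under which $W$ has drift $2k^3$ on $(1-k^{-4},1)$ and no drift elsewhere. If $u\in\cU_1$ and $x(s)=\xi$, then
\[
\PP(W(1)\ge-k)\le\PP_k(F)=\E^{\PP_k}x(s)\le-1+s+2/k .
\]
Letting $k\to\infty$ gives $s\ge2$. So $z=0$, $v=\mathbf 1_{(0,1]}+\mathbf 1_F\mathbf 1_{(1,2)}$ is a minimal time control. It vanishes on $(1,2)\times F^c$.
\end{example}

\end{document}
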